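# Sharp Thresholds for Perfect Homophily in Two-Hop and Sequential Cascade Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaitanya, Le, and Ruiz (2026) proved that two-hop top-$k$ rewiring is perfectly homophilic in dense stochastic block models (SBMs) with a positive profile margin. They left open whether the guarantee extends to the sequential cascades used by their method, Graph Cascades. We determine the sparsity threshold for their theorem, including its exact constant and its dependence on $k$, and we answer their question. For cascades started from a full neighborhood, we prove perfect homophily at average degree of order $\sqrt{n\log n}$. In homophilic planted partitions we find the sharp threshold for maximum adjacency search, which for large $k$ lies strictly below the two-hop threshold. For cascades with fixed parameters, an explicit kernel decides between success and failure. The profile margin suffices for threshold search when the initial set is large relative to the walk length and the threshold, but it does not suffice in general. Finally, we improve their effective-resistance bound $T/\kappa$ to the optimal $1/\kappa+(T-1)/\kappa^2$.

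## 1 Introduction

Neighborhood aggregation works best when neighbors share a label. On heterophilic graphs, one remedy is to aggregate over a rewired graph. Graph Cascades (Chaitanya et al., 2026) builds such a graph without labels: it runs short contagions from every node and links the node to the $k$ others reached most often. Its main theoretical support is a profile homophily theorem. In an SBM with constant edge probabilities and a positive profile margin, every node has more common neighbors with each node of its own class than with any other node. The top-$k$ two-hop graph therefore has no cross-class edge.

Two gaps remain. The theorem requires degrees linear in the number of nodes. It also concerns a proxy for the algorithm: its authors extend it to one parallel round of activations and state the sequential multi-step case as open. The difficulty there is feedback, since each activation changes the supports that determine the next one.

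We address both gaps. We locate the exact density at which the two-hop graph becomes perfectly homophilic, and show that this happens strictly before the scores separate (Theorem 4.1). We then analyze sequential cascades started from full neighborhoods, where feedback can either lower the required density or cap the walk length (Theorem 4.2 and Corollary 4.3). For fixed cascade parameters, the setting of the open question, we give a two-sided criterion, positive results, and a counterexample (Theorems 4.4 and 4.5). Lastly, we sharpen the effective-resistance certificate for threshold activations (Theorem 4.6).

## 2 Related Work

***Cascade Rewiring.*** The rewiring procedure, the profile kernel, and the questions studied here are due to Chaitanya et al. (2026). Their activation rules come from Chaitanya et al. (2025). Maximum adjacency orderings are classical in connectivity algorithms (Nagamochi and Ibaraki, 1992).

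***Common Neighbors in Block Models.*** Recovery by counting common neighbors goes back to Dyer and Frieze (1989), with later guarantees by Sarkar et al. (2015) and Jalali et al. (2015). Closest to Theorem 4.1, Chen and Xu (2016) give sufficient and necessary conditions for a counting algorithm up to constant factors. The degree scale $\sqrt{n\log n}$ is thus known. Our contribution at that scale is the exact constant, its dependence on $k$, and the sequential analysis. Gösgens and Dreveton (2025) use common neighbors to recover small communities. Global algorithms achieve exact recovery at logarithmic degree (Abbe et al., 2016), so our thresholds describe the rewiring rules and are not information-theoretic limits.

***Proof Techniques.*** We borrow three devices. We reserve a small vertex set to gain independence, as in Abbe et al. (2016). We expose edges one activation at a time, as in Scalia-Tomba (1985) and Janson et al. (2012). We bound resistance through intersections of random paths, a method described by Lyons and Peres (2016).

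## 3 Preliminary Definitions

Let $G=(V,E)$ be a simple graph on $n$ nodes with adjacency matrix $A$, neighborhoods $N(v)$, and $N[v]=N(v)\cup\{v\}$. We abbreviate "with probability tending to one" to w.h.p.

***Block Model.*** Fix $C\ge2$, positive proportions $\pi_a$, and a symmetric matrix $B\in(0,1)^{C\times C}$. Class $V_a=\{v:y_v=a\}$ has $n_a=\pi_an$ nodes. Edges are independent with probabilities $\rho B_{y_uy_v}$, where $\rho=\rho_n\le1$. Put
$$\mu=n\rho^2,\qquad \lambda=\lim_{n\to\infty}\frac{\mu}{\log n}\in(0,\infty],\qquad \bar d_a=\sum_c\pi_cB_{ac},\qquad K_{ab}=\sum_c\pi_cB_{ac}B_{bc}.$$
The *margin* of a matrix $M$ is $\Delta(M)=\min_{a\ne b}(M_{aa}-M_{ab})$. Chaitanya et al. (2026) treat $\rho=1$ under the profile margin condition $\Delta(K)>0$.

***Top-$k$ Graphs.*** Given scores, each seed selects the $k$ other nodes of highest positive score, or all such nodes if there are fewer. The selections are then symmetrized. The result is *perfectly homophilic* if every edge joins equal labels. The two-hop graph $G_2^*(k)$ uses the score $s_2(u,v)=|N(u)\cap N(v)|$. We say that *separation* holds if $s_2(u,v)>s_2(u,w)$ for all distinct $u,v,w$ with $y_u=y_v\ne y_w$.

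***Sequential Cascades.*** A cascade from $v$ begins with $S_0=\{v\}\cup R$, where $R\subseteq N(v)$, and adds one node per step for at most $\ell$ steps. An inactive node $u$ has support $\sigma_t(u)=|N(u)\cap S_t|$. Maximum Adjacency Search (MAS) picks uniformly among the nodes of largest support. Threshold Adjacency Search (TAS) picks uniformly among those of support at least $\tau$, and stops if there are none.

## 4 Sharp Guarantees for Cascade Rewiring

### 4.1 Effect of Sparsity on Two-Hop Homophily

**Setting.** Let $I_m(x)=x\log(x/m)-x+m$ be the Poisson rate function. For $m>m'>0$ and $\beta\in[0,1]$, let $x_\beta$ be the unique solution $x\ge m$ of $I_m(x)=\frac{1-\beta}{2}I_{m'}(x)$. Define
$$\lambda_\beta(m,m')=\frac{2}{I_{m'}(x_\beta)},\qquad \lambda_{\rm sep}(m,m')=\frac1{\min_{[m',m]}J},\qquad J=\max\Big\{\frac{I_m}2,\ \frac{I_{m'}}2,\ \frac{I_m+I_{m'}}3\Big\}.$$
Set $\lambda_\beta(m,m')=\infty$ if $m\le m'$. For a matrix, put $\lambda_\beta(M)=\max_{a\ne b}\lambda_\beta(M_{aa},M_{ab})$, and likewise for $\lambda_{\rm sep}$. Throughout, $\eta>0$ is an arbitrary constant.

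**Theorem 4.1 (Sharp Threshold for Two-Hop Top-$k$ Selection).** *Assume $\Delta(K)>0$.*

*(i) Let $k=n^{\beta+o(1)}$ with $1\le k\le(1-\eta)\min_an_a$. The probability that $G_2^*(k)$ is perfectly homophilic tends to $1$ if $\lambda>\lambda_\beta(K)$, and to $0$ if $\lambda<\lambda_\beta(K)$.*

*(ii) The probability of separation tends to $1$ if $\lambda>\lambda_{\rm sep}(K)$, and to $0$ if $\lambda<\lambda_{\rm sep}(K)$.*

*Moreover, $\lambda_\beta(K)$ is strictly increasing in $\beta$, and $\lambda_1(K)<\lambda_{\rm sep}(K)<\infty$.*

*Proof.* See Appendix A.2.

When $\lambda=\infty$, the proof allows entries of $B$ in $[0,1]$ and gives separation with probability $1-n^{-\omega(1)}$. It therefore contains the profile homophily theorem of Chaitanya et al. (2026). They deduce homophily from separation, which is the more demanding property: as $m/m'\to1$, the ratio $\lambda_{\rm sep}/\lambda_0$ tends to $6/(\sqrt2-1)^2\approx35$.

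### 4.2 Sequential Cascades from Full Neighborhoods

**Setting.** Run one cascade per seed with $R=N(v)$. Call it *pure* if it makes $\ell$ activations and all have label $y_v$. If every cascade is pure, the top-$k$ graph of nonlocal activations is perfectly homophilic, with minimum degree at least $k$, for every $k\le\ell$. For MAS and $k=\ell$, purity is also necessary. Assume
$$\ell=n^{\beta+o(1)},\qquad \frac{\ell}{n\rho}\to L\in[0,\infty],\qquad 1\le\ell\le(1-\eta)\min_an_a(1-\rho B_{aa}).$$
The last condition only ensures that enough same-class candidates exist. Put $\beta'=\min\{\beta,1/2\}$ and
$$\Lambda=\sup\{\lambda_{\beta'}(K+sB):0\le s\le L,\ s<\infty\}.$$
The term $sB$ accounts for the feedback from $sn\rho$ activations.

**Theorem 4.2 (Purity of Sequential Cascades).** *Assume $\Delta(K)>0$.*

*(i) Suppose $\lambda>\Lambda$, and also $\Delta(B)>0$ if $L=\infty$. Then w.h.p. every MAS cascade is pure. If $L=0$, the same holds for TAS when each seed takes as its threshold the $\ell$-th largest initial support.*

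*(ii) If $\lambda<\lambda_{\beta'}(K)$, then w.h.p. some MAS cascade is impure.*

*(iii) If $\lambda<\Lambda$, the expected number of impure MAS cascades is $n^{\Omega(1)}$.*

*(iv) If $\lambda=\infty$ and $\Delta(K+sB)<0$ for some finite $s\in[0,L]$, then w.h.p. all MAS cascades seeded in some class are impure.*

**Corollary 4.3 (Sharp Density and Sharp Walk Length).** *Assume $\Delta(K)>0$, and let $P_n$ be the probability that all MAS cascades are pure.*

*(a) Suppose $B_{aa}/B_{ab}\ge K_{aa}/K_{ab}$ for all $a\ne b$, as holds in every balanced homophilic planted partition. Then $P_n\to1$ if $\lambda>\lambda_{\beta'}(K)$, and $P_n\to0$ if $\lambda<\lambda_{\beta'}(K)$.*

*(b) Suppose $\lambda=\infty$, and let*
$$L^*=\min_{a,b:\,B_{ab}>B_{aa}}\frac{K_{aa}-K_{ab}}{B_{ab}-B_{aa}},\qquad\min\varnothing=\infty.$$
*Then $P_n\to1$ if $L<L^*$, and $P_n\to0$ if $L>L^*$.*

*Proof.* Both statements are proved in Appendix A.3.

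By (a), a cascade can outperform its proxy. If $k=\ell=n^{\beta+o(1)}$ with $\beta>1/2$ and $\lambda_{1/2}(K)<\lambda<\lambda_\beta(K)$, then w.h.p. the MAS graph is perfectly homophilic and $G_2^*(k)$ is not. By (b), heterophilic feedback instead caps the walk length at an explicit multiple of the average degree.

### 4.3 Sequential Cascades with Fixed Parameters

**Setting.** Fix $r$, $\ell$, and $1\le\tau\le r$. Each seed runs $N$ independent cascades, with $R$ a uniform $r$-subset of its neighborhood. Put $\tau_t=\tau$ for TAS and $\tau_t=r+1+t$ for MAS. Assume either that $\rho=1$, or that $\rho\to0$ and $n\rho^{1+\tau_{\ell-1}}/\log n\to\infty$.

The *full count*, indexed by $\alpha=1$, scores $u$ by the number of cascades with $u\in S_\ell$. This is the score of Graph Cascades. The *nonlocal count*, indexed by $\alpha=0$, discards the neighbors of the seed, as in the one-round result of Chaitanya et al. (2026). For MAS we consider only $\alpha=1$, because w.h.p. these cascades never leave $N[v]$.

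For a seed class $a$, define random labels $Y_1,Y_2,\dots$ as follows. The first $r$ are independent, with $\mathbb P(Y_i=c)=\pi_cB_{ac}/\bar d_a$. Given $Y_1,\dots,Y_{r+t}$, take independent $\xi_i\sim\mathrm{Bernoulli}(\rho B_{bY_i})$ and set
$$w_t^\alpha(b)=\mathbb P\Big(\alpha+\sum_{i\le r+t}\xi_i\ge\tau_t\Big),\qquad w_t(b)=\rho B_{ab}\,w^1_t(b)+(1-\rho B_{ab})\,w_t^0(b),\qquad Z_t=\sum_b\pi_bw_t(b).$$
The next label is $b$ with probability $\pi_bw_t(b)/Z_t$. The *cascade kernel* is
$$\Psi^\alpha_{ab}=\lim_{n\to\infty}\rho^\alpha\sum_{t=0}^{\ell-1}\mathbb E\Big[\frac{w_t^\alpha(b)}{Z_t}\Big].$$
It is an explicit finite sum over label sequences.

**Theorem 4.4 (End-to-End Criterion for MAS and TAS).** *There are constants $c_0,c_1>0$ such that the following holds for $N\ge c_1n\log n$ and $1\le k\le c_0n\rho^\alpha$.*

*(i) If $\Delta(\Psi^\alpha)>0$, then w.h.p. the empirical top-$k$ graph is perfectly homophilic with minimum degree at least $k$.*

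*(ii) If $\Delta(\Psi^\alpha)<0$, then w.h.p. every seed in some class selects $k$ nodes of other classes.*

*For $\rho=1$, both conclusions also hold for the sampler of Graph Cascades, which cuts $P$ independent random permutations of $N(v)$ into chunks of size $r$, provided $P\ge c_1\log n$.*

*Proof.* See Appendix A.4.

Each cascade scores at most $r+\ell$ nodes, so this sample size is optimal up to a logarithmic factor when $k=\Theta(n)$. To find the sign of the margin, define $H_{ab}=\sum_c\pi_cB_{ac}\log B_{bc}$.

**Theorem 4.5 (Sign of the Cascade Margin).**

*(i) Fix $\tau>\alpha$ and assume $\Delta(K)>0$. There is $c_2=c_2(\pi,B,\tau)$ such that TAS has $\Delta(\Psi^\alpha)>0$ whenever $r\ge c_2\ell$.*

*(ii) Assume $\Delta(H)\ne0$. There is $c_2=c_2(\pi,B)$ such that $\Delta(\Psi^\alpha)$ has the sign of $\Delta(H)$ whenever $r\ge c_2\ell$. This holds for MAS, and for TAS with $\tau=r$ at $\rho=1$.*

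*Proof.* See Appendix A.5.

Part (i) extends the one-round guarantee to sequential TAS. Part (ii) shows that no unrestricted extension is possible. Take two equal classes and
$$B=\frac15\begin{pmatrix}1&4\\4&3\end{pmatrix},\qquad K=\frac1{50}\begin{pmatrix}17&16\\16&25\end{pmatrix},\qquad H_{11}-H_{12}=\frac1{10}\log\frac{64}{81}<0.$$
Here $\Delta(K)>0$, so at $\rho=1$ both the two-hop rule and one-round TAS succeed. Yet for $r\ge c_2\ell$, MAS and sequential TAS with $\tau=r$ make every class-1 seed select only class-2 nodes.

MAS also succeeds in models that violate the profile margin. Suppose all $\bar d_a$ are equal and the rows of $B$ are distinct. Then $H_{aa}-H_{ab}$ is a positive multiple of a Kullback–Leibler divergence, so $\Delta(H)>0$. An example with $K_{11}<K_{12}$ has three equal classes and $B_{ab}=\frac12+\frac{\phi_a\phi_b}{20}$, where $\phi=(1,2,-3)$.

The Gaussian-feature classification bound of Chaitanya et al. (2026) uses only perfect homophily, minimum degree $k$, and independence of the features from the construction. It therefore holds in all our positive cases, with the construction-failure term replaced by $o(1)$.

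### 4.4 Effective Resistance and the Walk Length $\ell$

**Setting.** Let $G$ now be any simple graph. Let $S_0\subseteq\dots\subseteq S_\ell$ be active sets such that each node of $S_t\setminus S_{t-1}$ has at least $\kappa$ neighbors in $S_{t-1}$. Write $T(x)$ for the activation time of $x$, and fix $u$ with $T=T(u)\ge1$. Let $R_{\rm eff}$ be the effective resistance in $G[S_\ell]$ between $u$ and the contracted set $S_0$. Chaitanya et al. (2026) prove $R_{\rm eff}\le T/\kappa$.

**Theorem 4.6 (Optimal Effective-Resistance Bound).** *We have*
$$R_{\rm eff}\le\frac1\kappa+\frac{T-1}{\kappa^2},$$
*and equality is attained for every $\kappa$ and $T$. If at most one node activates per step, then also*
$$R_{\rm eff}\le\frac1\kappa+\frac3{\kappa^2}+\frac{4T}{\kappa^3},$$
*which is optimal within a factor of $8$ for every $\kappa$ and $T$.*

*Proof.* See Appendix A.6.

Thus TAS with threshold $\kappa$ can run for $\kappa^2$ steps while keeping every activated node within resistance $O(1/\kappa)$ of the initial set.

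## 5 Conclusion

Perfect homophily of two-hop rewiring has a sharp threshold, governed by the extreme scores and hence by $k$. Sequential cascades follow different kernels: $K+sB$ from full neighborhoods, and $\Psi^\alpha$ from bounded initial sets. These kernels identify when a cascade inherits the two-hop guarantee, improves on it, or loses it.

**Limitations.** We do not treat equality at the thresholds, or zero margins. For $\lambda_{\beta'}(K)<\lambda<\Lambda$, failure is proved only in expectation. We analyze MAS and TAS with uniform choices, without the queue ordering and hub cutoff of the published implementation. When $r<c_2\ell$, Theorem 4.4 still applies, but the margin must be computed for the model at hand.

# APPENDIX

## A Proofs of Theoretical Results

### A.1 Auxiliary Lemmas

Write $I_m^+(x)=I_m(\max\{x,m\})$ and $I^-_m(x)=I_m(\min\{x,m\})$. Note that $I_m^+(x)$ is nonincreasing in $m$. In exponents, $c$ denotes a positive constant that may change from line to line.

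**Lemma A.1 (Separating Levels).** *Let $\lambda<\infty$ and let $M$ have positive entries.*

*(a) If $\lambda>\lambda_\beta(M)$, then for each $a$ there is $x>0$ such that $\lambda I^+_{M_{ab}}(x)>2$ for all $b\ne a$, and either $x<M_{aa}$ or $\lambda I^+_{M_{aa}}(x)<1-\beta$.*

*(b) If $\lambda<\lambda_\beta(M)$, there are $a\ne b$ and $x>0$ with $\lambda I^+_{M_{ab}}(x)<2$ and $\lambda I^+_{M_{aa}}(x)>1-\beta$.*

*(c) For $m>m'$, the function $\lambda_\beta(m,m')$ is nonincreasing in $m$, homogeneous of degree $-1$ in $(m,m')$, and strictly increasing in $\beta$. Also $\lambda_1<\lambda_{\rm sep}<\infty$.*

*Proof.* Let $m>m'$. The function $f=I_m-\frac{1-\beta}2I_{m'}$ is strictly convex and tends to infinity. It is negative at $m$ if $\beta<1$, and equals $I_m$ if $\beta=1$. So $x_\beta$ is well defined, with $f<0$ on $[m,x_\beta)$ and $f>0$ beyond $x_\beta$. Let $x'>m'$ solve $\lambda I_{m'}(x')=2$. Then
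$$\lambda>\lambda_\beta\iff x'<x_\beta\iff x'<m\ \text{ or }\ \lambda I_m^+(x')<1-\beta,$$
$$\lambda<\lambda_\beta\iff x'>x_\beta\iff\lambda I^+_m(x')>1-\beta.$$

For (a), take $m=M_{aa}$, $m'=\max_{b\ne a}M_{ab}$, and $x$ slightly above $x'$. For (b), take a pair attaining $\lambda_\beta(M)$ and $x$ slightly below $x'$. This also works if $m\le m'$, since then $\lambda I^+_m(x')\ge2$.

For (c), monotonicity in $m$ follows from the first equivalence, and homogeneity from $I_{qm}(qx)=qI_m(x)$. Since $f$ increases strictly with $\beta$, the root $x_\beta$ decreases strictly. Finally, $J$ is continuous and positive, and near $m$ it equals the increasing function $I_{m'}/2$. Hence $0<\min J<J(m)=1/\lambda_1$. ∎

**Lemma A.2 (Poisson Tails).** *Let $\lambda<\infty$, and let $X$ be a sum of independent Bernoulli variables whose largest parameter is $o(1)$. If $\mathbb EX=(m+o(1))\mu$ with $m>0$, then for fixed $x>0$,*
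$$\mathbb P\big(X\ge(x+o(1))\mu\big)=n^{-\lambda I_m^+(x)+o(1)},\qquad \mathbb P\big(X\le(x+o(1))\mu\big)=n^{-\lambda I_m^-(x)+o(1)}.$$
*If $\mathbb EX=o(\mu)$, then $\mathbb P(X\ge\varepsilon\mu)=n^{-\omega(1)}$ for every fixed $\varepsilon>0$.*

*Proof.* For every real $\theta$, we have $\mu^{-1}\log\mathbb Ee^{\theta X}\to m(e^\theta-1)$. This limit is finite and differentiable everywhere. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives a large deviation principle for $X/\mu$ at speed $\mu$, whose rate is the Legendre transform $I_m$. The last claim follows from $\mathbb P(X\ge h)\le(e\,\mathbb EX/h)^h$. ∎

The lemma holds for every sequence of such sums, so it applies uniformly whenever its hypotheses do.

Call $N(u)$ *typical* if $|N(u)\cap V_b|=(\pi_bB_{y_ub}+o(1))n\rho$ for all $b$, where $o(1)$ is a fixed sequence that decays slowly enough. By Chernoff's bound, all neighborhoods are typical with probability $1-n^{-\omega(1)}$. The same is true after removing a fixed set of $O(n/\log n)$ nodes. Given a typical $N(u)$, the scores $s_2(u,z)$ for $z\notin N[u]$ are independent Bernoulli sums with means $(K_{y_uy_z}+o(1))\mu$. Unconditionally, every score is a sum of independent Bernoulli variables with a mean of the same form.

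### A.2 Proof of Theorem 4.1

The final assertion is Lemma A.1(c). We prove the rest in six steps.

**Step 1: The Case $\lambda=\infty$.** By Bernstein's inequality, $|s_2(u,v)-K_{y_uy_v}\mu|>\Delta(K)\mu/3$ has probability at most $2e^{-c\mu}=n^{-\omega(1)}$. A union bound gives separation, and hence perfect homophily. From now on $\lambda<\infty$, so $\rho=n^{-1/2+o(1)}$.

**Step 2: Homophily Above the Threshold.** Fix a class $a$ and take $x$ from Lemma A.1(a). By Lemma A.2, each cross-class score of a seed in $V_a$ reaches $x\mu$ with probability at most $n^{-2-c}$. So w.h.p. none does.

Given a typical $N(u)$ with $u\in V_a$, the number of nodes in $V_a\setminus N[u]$ with score at least $x\mu$ is binomial. Its mean is $(1-o(1))n_a$ if $x<K_{aa}$, and at least $n^{\beta+c}$ otherwise. In both cases it is at least $k$ with probability $1-n^{-\omega(1)}$. Hence w.h.p. every seed selects only from its own class.

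**Step 3: Separation Above the Threshold.** Fix $a\ne b$, and put $m=K_{aa}$ and $m'=K_{ab}$. We have $\lambda J>1$ on $[m',m]$. At the endpoints this says $\lambda I_m(m')>2$ and $\lambda I_{m'}(m)>2$. So w.h.p. all scores within $V_a$ exceed $m'\mu$, and all scores between $V_a$ and $V_b$ are below $m\mu$. A violation $s_2(u,v)\le s_2(u,w)$, with $u,v\in V_a$ and $w\in V_b$, must then have $s_2(u,v)/\mu\in[m',m]$.

By uniform continuity, we can divide $[m',m]$ into finitely many cells $[x,x']$ such that $E_-=\lambda I_m(x')$ and $E_+=\lambda I_{m'}(x)$ satisfy
$$E_->2,\qquad\text{or}\qquad E_+>2,\qquad\text{or}\qquad E_-+E_+>3.$$
A violation with $s_2(u,v)/\mu$ in this cell forces $s_2(u,v)\le x'\mu$ and $s_2(u,w)\ge x\mu$. In the first two cases, a union bound over pairs excludes it.

In the third case, condition on a typical $N(u)$. The two scores differ by at most one from the numbers of neighbors of $v$ and of $w$ in $N(u)\setminus\{v,w\}$, which are independent. The joint probability is therefore at most $n^{-E_--E_++o(1)}$, and a union bound over triples applies.

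**Step 4: A Covering Claim.** For the converses, fix $a\ne b$. Reserve disjoint sets $U,W_a\subset V_a$ and $W_b\subset V_b$, each of size $\lfloor n/\log n\rfloor$. Let $V^\circ$ be the set of unreserved nodes, and put $N^\circ(u)=N(u)\cap V^\circ$ and $s^\circ(u,v)=|N^\circ(u)\cap N^\circ(v)|$. By Lemma A.2, for any fixed $\varepsilon>0$, w.h.p.
$$0\le s_2(u,v)-s^\circ(u,v)\le\varepsilon\mu\quad\text{for all }u\ne v.\tag{1}$$
Condition on the sets $N^\circ(u)$ for $u\in U$. W.h.p. they are typical and their pairwise intersections have size at most $\log^2n$, and we assume this.

*Claim.* Let $d\in\{a,b\}$, $x>0$, and $\gamma\in(0,1]$. Let $U'\subseteq U$ have size at least $n^{\gamma-o(1)}$ and be independent of the edges between $W_d$ and $V^\circ$. If $\lambda I^+_{K_{ad}}(x)<1+\gamma$, then with probability at least $1-\exp(-n^c)$ some pair $(u,w)\in U'\times W_d$ has $s^\circ(u,w)\ge x\mu$. The same holds with $I^-$ and $\le$.

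To prove it, let $E<2$ be the exponent $\lambda I^\pm_{K_{ad}}(x)$. Fix $w\in W_d$, and let $F_u$ be the event in question for $(u,w)$. Lemma A.2 gives $\mathbb P(F_u)=n^{-E+o(1)}$.

For $u\ne u'$, the node $w$ has ten or more neighbors in $N^\circ(u)\cap N^\circ(u')$ with probability at most $(\rho\log^2n)^{10}=n^{-5+o(1)}$. Otherwise its two scores are within ten of its neighbor counts in $N^\circ(u)\setminus N^\circ(u')$ and $N^\circ(u')\setminus N^\circ(u)$. These counts are independent, so $\mathbb P(F_u\cap F_{u'})\le n^{-2E+o(1)}$. By Cauchy–Schwarz,
$$\mathbb P\Big(\bigcup_{u\in U'}F_u\Big)\ge\frac{\big(\sum_u\mathbb P(F_u)\big)^2}{\sum_{u,u'}\mathbb P(F_u\cap F_{u'})}\ge n^{-o(1)}\min\{1,n^{\gamma-E}\}\ge n^{-1+c}.$$
These unions are independent over the $n^{1-o(1)}$ choices of $w$, which proves the claim.

**Step 5: Failure of Homophily Below the Threshold.** Take $a,b,x$ from Lemma A.1(b), and choose $\varepsilon>0$ with $\lambda I^+_{K_{ab}}(x+3\varepsilon)<2$. Let $U'$ consist of those $u\in U$ for which fewer than $k$ nodes $v\in V_a\setminus\{u\}$ have $s^\circ(u,v)\ge x\mu$. Unconditionally, the expected number of such $v$ is $n^{1-\lambda I^+_{K_{aa}}(x)+o(1)}=o(k)$. Two applications of Markov's inequality give $|U'|\ge|U|/2$ w.h.p.

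The set $U'$ does not depend on edges incident to $W_b$. The claim with $\gamma=1$, together with (1), therefore gives w.h.p. a pair $(u,w)\in U'\times W_b$ such that
$$s_2(u,w)\ge(x+3\varepsilon)\mu,\qquad\big|\{v\in V_a\setminus\{u\}:s_2(u,v)\ge(x+\varepsilon)\mu\}\big|<k.\tag{2}$$
So $u$ selects a node outside its class.

For later use, note that the pair can be chosen using only edges with an endpoint in $V^\circ$. The edge $uw$ is independent of this choice, so w.h.p. also $w\notin N(u)$.

**Step 6: Failure of Separation Below the Threshold.** If $\lambda<\lambda_{\rm sep}(K)$, there are $a\ne b$, $x\in(K_{ab},K_{aa})$, and $\varepsilon>0$ such that $E_-=\lambda I_{K_{aa}}(x)$ and $E_+=\lambda I_{K_{ab}}(x+2\varepsilon)$ are each below $2$ and have sum below $3$. Choose $\gamma\in(0,1)$ with $E_-<1+\gamma$ and $E_+<2-\gamma$.

Form $n^{1-\gamma-o(1)}$ disjoint groups in $U$, each of size $\lceil n^\gamma\rceil$. By the claim, w.h.p. every group contains a seed $u$ with $s^\circ(u,v)\le x\mu$ for some $v\in W_a$. Apply the claim again to these seeds, with exponent $1-\gamma$. W.h.p. one of them has $s^\circ(u,w)\ge(x+2\varepsilon)\mu$ for some $w\in W_b$. By (1), $s_2(u,v)<s_2(u,w)$. ∎

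### A.3 Proof of Theorem 4.2 and Corollary 4.3

**Step 1: Coupling With Independent Supports.** Fix $v\in V_a$ and condition on a typical $N(v)$. Call the nodes outside $N[v]$ *candidates*. At least $\ell$ candidates lie in $V_a$, and every class has $\Theta(n)$ of them.

Reveal an edge only when one of its endpoints becomes active. Each activation is decided by revealed edges and independent randomness. So when a node activates, its edges to the inactive nodes are still unrevealed and have their original law. Add auxiliary coins for nodes that are already active, and for all steps from the first cross-class activation onward. This yields processes
$$X_t(z)=s_2(v,z)+\sum_{i\le t}\xi_i(z),\qquad\xi_i(z)\sim\mathrm{Bernoulli}(\rho B_{ay_z}),$$
in which all initial scores and coins are independent. As long as the first $t$ activations lie in $V_a$, we have $\sigma_t(z)=X_t(z)$ for every inactive $z$. With $s=t/(n\rho)$,
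$$\mathbb EX_t(z)=\big((K+sB)_{ay_z}+o(1)\big)\mu.$$

**Step 2: Late Steps.** Under the hypotheses of (i), there is $g>0$ such that $\Delta(K+sB)\ge g(1+s)$ for all $0\le s\le\ell/(n\rho)$ and large $n$. For $L<\infty$ this follows from $\Lambda<\infty$ and compactness. For $L=\infty$ it follows from $\Delta(K+sB)\ge\Delta(K)+s\Delta(B)$. Bernstein's inequality gives, uniformly in $s$,
$$\mathbb P\Big(\big|X_t(z)-(K+sB)_{ay_z}\mu\big|>\tfrac13g(1+s)\mu\Big)\le2e^{-c(1+s)\mu}.\tag{3}$$
This is at most $n^{-5}$ if $\lambda=\infty$, or if $s\ge s_0$ for a large constant $s_0$. Take a union bound over $v$, $z$, and $t$. W.h.p., at all such times, every candidate in $V_a$ has larger $X_t$ than every other candidate. So MAS cannot make its first cross-class activation at such a time. This settles MAS for $\lambda=\infty$.

**Step 3: Early Steps.** Let $\lambda<\infty$ and $\ell_0=\min\{\ell,\lceil s_0n\rho\rceil\}=n^{\beta'+o(1)}$. For each $s\in[0,\min\{L,s_0\}]$, Lemma A.1(a) and $\beta'<1$ give a level $x$ with
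$$\lambda I^+_{(K+sB)_{ab}}(x)>2\quad(b\ne a),\qquad\lambda I^+_{(K+sB)_{aa}}(x)<1-\beta'.$$
These conditions are open in $s$. By compactness, we can split $[0,\ell_0]$ into a bounded number of nearly equal intervals $[t_1,t_2]$ with integer endpoints, each having one level $x$ that is valid at the limits of both $t_1/(n\rho)$ and $t_2/(n\rho)$. By Lemma A.2 and Chernoff's bound, with probability at least $1-n^{-1-c}$:

- every cross-class candidate has $X_{t_2}<x\mu$;
- at least $\ell_0$ candidates in $V_a$ have $X_{t_1}\ge x\mu$.

W.h.p. this holds for all seeds and intervals. Suppose the first $t$ activations lie in $V_a$, where $t_1\le t<t_2$. One of the $\ell_0$ candidates is still inactive. Since $X_t$ is nondecreasing in $t$, that candidate beats every cross-class candidate. Induction and Step 2 prove (i) for MAS.

If $L=0$, the two listed properties hold for the single interval $[0,\ell]$. When $\lambda=\infty$, they follow from Bernstein's inequality with $x=K_{aa}-\Delta(K)/2$. The TAS threshold is then at least $x\mu$, so no cross-class node ever becomes eligible. At least $\ell$ nodes are eligible from the start, so the cascade is pure.

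**Step 4: Converses.** Put $\ell_1=\min\{\ell,\lceil n\rho/\log n\rceil\}$. Then $\ell_1=n^{\beta'+o(1)}$ and $\ell_1=o(n\rho)$.

For (ii), Lemma A.2 shows that w.h.p. $X_{\ell_1}(z)-X_0(z)\le\varepsilon\mu$ for all seeds and candidates. Take the nonadjacent pair $(u,w)$ from (2) with $k=\ell_1$. If the cascade from $u$ were pure, $w$ would remain inactive with support at least $(x+3\varepsilon)\mu$. Each of the first $\ell_1$ activated nodes would then have initial score at least $(x+2\varepsilon)\mu$, contradicting (2).

For (iii), choose a finite $s\le L$ with $\lambda<\lambda_{\beta'}(K+sB)$, and take $a,b,x$ from Lemma A.1(b). Put $t_2=\min\{\ell,\lceil sn\rho\rceil+\ell_1\}$ and $t_1=t_2-\ell_1$, so that $t_i/(n\rho)\to s$. Fix a seed in $V_a$. By independence, with probability at least $n^{-1+c}$ some candidate in $V_b$ has $X_{t_1}\ge x\mu$. Independently of this, Markov's inequality shows that w.h.p. fewer than $\ell_1$ candidates in $V_a$ have $X_{t_2}\ge x\mu$. On the first event, a pure cascade would activate $\ell_1$ such candidates between times $t_1$ and $t_2$. So each seed in $V_a$ is impure with probability at least $n^{-1+c}$.

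For (iv), take $a,b$ with $(K+sB)_{ab}>(K+sB)_{aa}$, and put $t=\min\{\ell-1,\lfloor sn\rho\rfloor\}$. As in (3), w.h.p., for every seed in $V_a$, each candidate in $V_b$ has larger $X_t$ than each candidate in $V_a$. So one of the first $t+1$ activations is cross-class.

**Step 5: The Corollary.** Under the hypothesis of (a), we have $\Delta(B)>0$. Put $q=1+sB_{ab}/K_{ab}\ge1$. Then $(K+sB)_{ab}=qK_{ab}$ and $(K+sB)_{aa}\ge qK_{aa}$. Lemma A.1(c) gives $\Lambda=\lambda_{\beta'}(K)$, so (i) and (ii) apply. A balanced planted partition with within-class and cross-class affinities $p>p'$ satisfies the hypothesis, because
$$\frac{K_{aa}}{K_{ab}}=\frac{p^2+(C-1)p'^2}{2pp'+(C-2)p'^2}\le\frac p{p'}.$$
Part (b) follows from (i) and (iv). ∎

### A.4 Proof of Theorem 4.4

Choose $\delta>0$ such that all entries of $B$ lie in $[\delta,1-\delta]$. If $\rho\to0$, then
$$w_t^\alpha(b)=(1+o(1))\,\rho^{\tau_t-\alpha}\,\mathsf e_{\tau_t-\alpha}(B_{bY_1},\dots,B_{bY_{r+t}}),\tag{4}$$
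where $\mathsf e_j$ is the $j$-th elementary symmetric polynomial. Hence $\Psi^\alpha$ exists in both density regimes. Its entries are positive, except that $\Psi^0=0$ for MAS.

**Step 1: Uniform Counts.** Take $t<\ell$, a set $S$ of $r+1+t$ nodes, a node $u\notin S$, a class $d$, and a bit $\xi$. Count the nodes $x\in V_d\setminus(S\cup\{u\})$ with $|N(x)\cap S|\ge\tau_t$ and $A_{xu}=\xi$. Do the same for singletons $S$ with threshold $1$.

Each count is binomial with mean $\Omega(n\rho^{1+\tau_{\ell-1}})=\omega(\log n)$, and there are $n^{O(1)}$ counts. By Chernoff's bound, w.h.p. all are within a factor $1+o(1)$ of their means. Fix such a graph. Before each step, the active set has a common neighbor, so MAS picks uniformly among the nodes of support $\tau_t=|S_t|$. The two rules can now be treated together.

**Step 2: Population Scores.** Fix $v\in V_a$ and $u\in V_b\setminus\{v\}$, and let $\alpha=A_{uv}$ within this step. List $R$ in random order, followed by the activated nodes, as $x_1,x_2,\dots$. Consider any history in which $u$ has not appeared. By Step 1, the probability that the next node differs from $u$, has label $d$, and has adjacency $\xi$ to $u$ is
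$$(1+o(1))\,\nu(d)\,\mathbb P\big(\mathrm{Bernoulli}(\rho B_{bd})=\xi\big).$$
Here $\nu(d)=\pi_dB_{ad}/\bar d_a$ during initialization, and $\nu(d)=\pi_dw_t(d)/Z_t$ at step $t$.

There are boundedly many steps. So the joint law of the labels and bits agrees, up to a factor $1+o(1)$, with that of $(Y_i,\xi_i)$ in Section 4.3. Given such a history, $u$ is chosen at step $t$ with probability
$$(1+o(1))\,\frac{\mathbf 1\{\alpha+\sum_{i\le r+t}A_{x_iu}\ge\tau_t\}}{nZ_t}.$$
Sum over histories and steps, and add $\mathbb P(u\in R)=\alpha r/|N(v)|$. Uniformly in $u$ and $v$,
$$p_v(u):=\mathbb P(u\in S_\ell\mid G)=(1+o(1))\,\frac{\alpha r/\bar d_a+\Psi_{ab}^\alpha}{n\rho^\alpha}.\tag{5}$$

**Step 3: Empirical Scores.** The full count of $u$ is $\mathrm{Binomial}(N,p_v(u))$, and $p_v(u)$ is either zero or $\Omega(1/n)$. For any fixed $\varepsilon>0$ and $c_1$ large, w.h.p. all counts are within a factor $1\pm\varepsilon$ of their means.

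For the permutation sampler at $\rho=1$, consider the contribution of one permutation. Each chunk is a uniform $r$-subset, so its mean is $\lceil|N(v)|/r\rceil\,p_v(u)$, which is zero or $\Theta(1)$. Initial sets contribute at most $2$, since only the last chunk can overlap another. Given the permutation, the remaining contribution is a sum of at most $n$ independent Bernoulli variables. Their parameters are $O(1/n)$, because each step chooses among $\Omega(n)$ nodes. The contributions thus have uniformly bounded exponential moments and are independent across permutations. Bernstein's inequality gives the same concentration for $P\ge c_1\log n$.

**Step 4: Top-$k$ Selection.** By (5), a neighbor of $v$ outscores a non-neighbor of the same class by a factor bounded away from $1$. This is immediate if $\rho\to0$, and follows from $\Psi^1\ge\Psi^0$ and $r/\bar d_a>0$ if $\rho=1$. So under the count indexed by $\alpha$, the highest scores in each class belong to the nodes with $A_{uv}=\alpha$. Each class contains at least $c_0n\rho^\alpha$ such nodes, where $c_0=\frac12\delta\min_a\pi_a$.

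For small $\varepsilon$, these nodes of class $b$ outscore all of class $b'$ whenever $\Psi^\alpha_{ab}>\Psi^\alpha_{ab'}$. Both conclusions follow. ∎

### A.5 Proof of Theorem 4.5

Fix the seed class $a$, and put $\theta_b=K_{ab}/\bar d_a\in(0,1)$ and $z=\delta\min_b\pi_b$. For $\rho=1$, the definitions give
$$z\,w_t^\alpha(b)\le Z_t\le1\quad\text{for every }b.\tag{6}$$

**Step 1: Part (i) for $\rho=1$.** Write $\bar w(b)=1-w_t^\alpha(b)$. We claim that
$$\frac{w_t^\alpha(a)-w_t^\alpha(b)}{Z_t}\ge\bar w(b)-\frac4z\,\bar w(a).\tag{7}$$
If $\bar w(a)\le1/2$, then $z/2\le Z_t\le1$ by (6), which gives (7). Otherwise the left side is at least $-1/z$ by (6), while the right side is at most $1-2/z\le-1/z$.

Averaged over the labels, the first $r$ bits in the definition of $w_t^\alpha(b)$ are independent $\mathrm{Bernoulli}(\theta_b)$. Since $\tau>\alpha$, the threshold is missed when all bits vanish. Hence $\mathbb E\bar w(b)\ge\delta^\ell(1-\theta_b)^r$. Missing the threshold requires at least $r-\tau$ zeros among the first $r$ bits, so $\mathbb E\bar w(a)\le r^\tau(1-\theta_a)^{r-\tau}$.

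For $b\ne a$ we have $\theta_b<\theta_a$. So the right side of (7) has positive expectation once $r\ge c_2\ell$ with $c_2$ large. Summing over $t$ gives $\Psi^\alpha_{aa}>\Psi^\alpha_{ab}$.

**Step 2: Part (i) for $\rho\to0$.** Abbreviate $\mathsf e_j(b)=\mathsf e_j(B_{bY_1},\dots,B_{bY_{r+t}})$. By (4), the $t$-th term of $\Psi^\alpha_{ab}$ is
$$\mathbb E\left[\frac{\mathsf e_{\tau-\alpha}(b)}{\sum_d\pi_d\big(\mathsf e_\tau(d)+B_{ad}\,\mathsf e_{\tau-1}(d)\big)}\right].$$
For fixed $j$, the ratio $\mathsf e_j(b)/\binom{r+t}j$ lies in $[\delta^j,1]$. It differs by $O(1/r)$ from the $j$-th power of the average of the $B_{bY_i}$. As $r/\ell\to\infty$, it therefore tends to $\theta_b^j$ in probability, uniformly in $t<\ell$.

By bounded convergence, the term equals $(1+o(1))\theta_b^{\tau-\alpha}$ times a positive factor that does not depend on $b$. So $\Psi^\alpha_{ab}/\Psi^\alpha_{aa}\to(\theta_b/\theta_a)^{\tau-\alpha}<1$ for $b\ne a$.

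**Step 3: Part (ii).** For MAS, the powers of $\rho$ cancel in $\Psi^1$, so we may take $\rho=1$. Put $Q_b=\prod_{i\le r}B_{bY_i}$. For both rules,
$$\delta^\ell Q_b\le w_t^\alpha(b)\le w_t^1(b)\le\binom r\ell\delta^{-\ell}Q_b.$$
Indeed, the threshold is met if all bits equal one, and it requires at least $r-\ell$ ones among the first $r$ bits. Let $D=\binom r\ell\delta^{-2\ell}$, and note that $D\le(ec_2/\delta^2)^{r/c_2}$. Since $Z_t\le\max_bw_t^1(b)$, we have $\sum_bw_t^\alpha(b)/Z_t\ge1/D$. Therefore
$$\max_b\Psi^\alpha_{ab}\ge\frac\ell{CD}.$$

Let $b^*$ maximize row $a$ of $H$, and let $b$ be a non-maximizer. Then $\log(Q_b/Q_{b^*})$ is a sum of $r$ independent bounded variables with mean $-g$, where $g=(H_{ab^*}-H_{ab})/\bar d_a>0$. By Hoeffding's inequality, $Q_b/Q_{b^*}\le e^{-gr/2}$ except with probability $e^{-cr}$. By (6), $w_t^\alpha(b)/Z_t\le z^{-1}\min\{1,DQ_b/Q_{b^*}\}$. Hence
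$$\Psi^\alpha_{ab}\le\frac\ell z\big(De^{-gr/2}+e^{-cr}\big)<\frac\ell{CD}$$
when $c_2$ is large.

So every maximizer of row $a$ of $\Psi^\alpha$ also maximizes row $a$ of $H$. If $\Delta(H)>0$, the only maximizer is $a$, for every $a$. If $\Delta(H)<0$, then for some $a$ the diagonal entry is not a maximizer. ∎

### A.6 Proof of Theorem 4.6

**A Random Backward Walk.** For each $x\in S_\ell\setminus S_0$, fix $\kappa$ distinct neighbors activated before $x$, called its parents. Walk from $u$ by repeatedly moving to a uniform parent, until reaching $S_0$. Let $p(x)$ be the probability of visiting $x$. Sending $p(x)/\kappa$ from each $x\notin S_0$ to each of its parents defines a unit flow from $u$ to $S_0$. By Thomson's principle,
$$R_{\rm eff}\le\frac1\kappa\sum_{x\notin S_0}p(x)^2=\frac{\mathbb EM}\kappa,$$
where $M$ is the number of nodes outside $S_0$ visited by both of two independent walks.

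**Counting Meetings.** Run the walks in stages $t=T,T-1,\dots,1$. In stage $t$, each walker located at a node of activation time $t$ takes one step. Call a stage *active* if some walker moves, and a *meeting* if it is active and ends with both walkers on the same node. Given the past, an active stage is a meeting with probability at most $1/\kappa$. To see this, fix a moving walker and condition on the other's position at the end of the stage.

Suppose both walks visit a node $x\notin S_0\cup\{u\}$. Both arrive in stages $t>T(x)\ge1$, and neither leaves before stage $T(x)$. So the later arrival is a meeting in a stage $t\ge2$, and different nodes give different stages. Hence
$$\mathbb EM\le1+\frac1\kappa\,\mathbb E\big[\text{number of active stages }t\ge2\big]\le1+\frac{T-1}\kappa.\tag{8}$$
This proves the first bound.

**Sequential Activation.** Suppose at most one node activates per step. For each $x$, give its parents outside $S_0$ their activation times as values, and give its parents in $S_0$ distinct values in $\{0,-1,\dots,1-\kappa\}$. The parents then carry distinct integers below $T(x)$. So each step lowers the walker's value by at least $(\kappa+1)/2$ in conditional expectation.

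The total decrease is at most $T+\kappa-1$. The expected length of a walk is therefore at most $2(T+\kappa-1)/(\kappa+1)\le2+2T/\kappa$. Both walkers move in stage $T$, so the expected number of active stages is at most $3+4T/\kappa$. The first inequality in (8) gives the second bound.

**Sharpness.** Take $T$ layers of $\kappa$ nodes each, the first being $S_0$, followed by the layer $\{u\}$. Join consecutive layers completely. By symmetry each layer is equipotential, so $R_{\rm eff}=(T-1)/\kappa^2+1/\kappa$.

For the sequential case, take nodes $1-\kappa,\dots,T$, and join distinct $i,j$ when $|i-j|\le\kappa$. Let $S_0=\{i\le0\}$ and $u=T$, and activate node $i$ at time $i$. Since $u$ has degree $\kappa$, we have $R_{\rm eff}\ge1/\kappa$. The potential $\max\{i,0\}$ has energy at most $T\kappa^3$, so Dirichlet's principle gives $R_{\rm eff}\ge T/\kappa^3$. The second bound is at most $8\max\{1/\kappa,T/\kappa^3\}$. ∎
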